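# The Critical Hölder Exponent of Quasiconvex Multiobjective Problems at Almost Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** Crespi, Papalia and Rocca proved that approximate solutions of perturbed quasiconvex vector problems approach the weakly efficient set. We ask which rates of convergence hold at a fixed positive tolerance. For locally Lipschitz quasiconvex problems with $m$ variables, $l$ criteria, the Pareto order and a compact convex feasible region, the approximate solution set is Hölder stable, at almost every tolerance, with every exponent below $2/(m+\min\{l,m\})$. For all $m,l\ge2$ we construct a strictly quasiconvex problem in which every larger exponent fails at every tolerance in $(0,1]$. We also find the sharp bound on the Hausdorff dimension of the exceptional tolerances.

**Keywords** Vector optimization · Quasiconvexity · Well-posedness · Hölder stability

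## 1 Introduction

A minimization problem is well-posed in the extended sense of Zolezzi (Ref. [1]) when approximate minimizers of nearby problems approach its solutions. This convergence may be very slow, as the function $\exp(-1/|x|)$ shows. Rates become available if the tolerance is kept positive: Attouch and Wets (Ref. [2]) proved that, for $\varepsilon>0$, the $\varepsilon$-minimizers of a convex problem depend on the data in a Lipschitz way.

Huang (Ref. [3]) carried extended well-posedness over to vector problems, and Lucchetti and Miglierina (Ref. [4]) established the stability of convex ones. Crespi, Papalia and Rocca (Ref. [5]) obtained both kinds of results for quasiconvex objectives. Under boundedness assumptions, their main theorem shows that $\varepsilon_n$-weakly efficient points of perturbed problems approach the weakly efficient set as $\varepsilon_n\to0$. Later work treats Levitin-Polyak well-posedness (Ref. [6]), robust problems (Ref. [7]) and linear perturbations (Ref. [8]). The convergence results of these papers are qualitative. Hölder estimates for approximate solutions of vector problems are known under convexity-type assumptions (see e.g. Ref. [9]).

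One may therefore ask how much of the Lipschitz estimate survives in the quasiconvex setting of Ref. [5].

In this paper we answer this question for the Pareto order, locally Lipschitz objectives and compact convex feasible regions. For $m$ variables and $l$ criteria, put
$$\beta=\frac{m+\min\{l,m\}}2 .$$
The tolerances at which Hölder stability of order $\alpha$ fails form a set of Hausdorff dimension at most $\alpha\beta$, hence a null set if $\alpha<1/\beta$ (Theorem 4.1). For $m,l\ge2$, a single strictly quasiconvex problem attains this dimension for every $\alpha\le1/\beta$. In the same problem, every order $\alpha>1/\beta$ fails at every tolerance in $(0,1]$ (Theorem 4.2). Thus each additional criterion lowers the critical exponent until $l=m$. From then on, quasiconvexity gives no better exponent than Lipschitz continuity alone.

The positive result rests on a packing theorem for $l$ nested families of convex sets, proved in Sect. 3. For one family we adapt the argument with primal and polar volumes that Arya, Arya, da Fonseca and Mount (Ref. [10]) used for a single convex body. Several families are then combined by an iteration over scales, which absorbs constant losses as in Ref. [11]. The example in Sect. 4 distributes binary digits among the criteria, a device familiar from counterexamples to Sard's theorem (Ref. [12]).

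## 2 Preliminaries

Throughout, $C=\mathbb R^l_+$, $e=(1,\dots,1)$, $B$ is the closed Euclidean unit ball and $X\subseteq\mathbb R^m$ is nonempty, compact and convex. Inequalities between vectors are componentwise. For a continuous $f:\mathbb R^m\to\mathbb R^l$ we consider
$$\mathrm{VP}(f,X)\qquad C\text{-}\min f(x),\quad x\in X,$$
and write $\mathrm{Lev}(f,y,X)=\{x\in X:f(x)\le y\}$. For this cone, the notions used in Ref. [5] take the following form.

**Definition 2.1** The function $f$ is $C$-quasiconvex if every component $f_k$ has convex sublevel sets. It is strictly $C$-quasiconvex if $f_k(tx+(1-t)x')<\max\{f_k(x),f_k(x')\}$ for all $k$, $x\ne x'$ and $t\in(0,1)$.

For $\varepsilon\ge0$, the set of $\varepsilon$-weakly efficient points, denoted by $\mathrm{WEff}_{\varepsilon e}(f,X)$ in Ref. [5], is
$$W_\varepsilon(f,X)=\{x\in X:\text{ no } z\in X\text{ satisfies } f(z)<f(x)-\varepsilon e\}.$$
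We abbreviate it to $W_\varepsilon$. It is nonempty, and
$$W_\varepsilon=\{x\in X:G_{f,X}(x)\le\varepsilon\},\qquad G_{f,X}(x)=\max_{z\in X}\min_k\,(f_k(x)-f_k(z)).\tag{1}$$
We write $\mathrm{ex}(A,A')=\sup_{x\in A}d(x,A')$ for the excess, $H$ for the Hausdorff distance and $\dim_H$ for the Hausdorff dimension. The notation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the dimensions involved.

Let $A\subseteq\mathbb R^j$ be a convex body and $p\in\operatorname{int}A$. The symmetric convex body $M(A,p)=(A-p)\cap(p-A)$ is a translate of the Macbeath region of $A$ at $p$. We denote by $\|\cdot\|_{A,p}$ the norm having it as unit ball. The following facts are variants of standard ones (see Ref. [10]).

**Proposition 2.1**

(i) *If $\|q-p\|_{A,p}\le\frac12$, then $q\in\operatorname{int}A$ and $\frac12M(A,p)\subseteq M(A,q)\subseteq\frac32M(A,p)$.*

(ii) *If $M\subseteq M'$ are convex bodies symmetric about $0$ and $\operatorname{vol}M'\le\lambda\operatorname{vol}M$, then $M'\subseteq j\lambda M$.*

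(iii) *Let $A\subseteq A'$, and let the volumes of $M(A,p)$ and $M(A',p')$ be within a factor $2$ of each other. If some $z$ satisfies $\|z-p\|_{A,p}\le\frac12$ and $\|z-p'\|_{A',p'}\le\frac12$, then the two norms are within a factor $\kappa_j=6j3^j$ of each other.*

*Proof* (i) We have $q+\frac12M(A,p)\subseteq p+M(A,p)\subseteq A$, which gives the first inclusion. If $q\pm w\in A$, then $p\pm\frac23w=\frac23(q\pm w)+\frac13(p-2(q-p))\in A$, which gives the second.

(ii) Let $w\in M'$ have $M$-norm $t>0$. Take a linear functional $\xi$ with $|\xi|\le1$ on $M$ and $\xi(w)=t$. By Brunn's theorem, $M\cap\ker\xi$ is the largest section of $M$ parallel to $\ker\xi$. Hence its convex hull with $\pm w$, which lies in $M'$, has volume at least $(t/j)\operatorname{vol}M$.

(iii) We have $M(A,z)\subseteq M(A',z)$, and by (i) the ratio of their volumes is at most $2\cdot3^j$. Apply (ii), and then (i) again. □

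## 3 Stability of the Level Sets of Quasiconvex Vector Functions

A *chain* is a family of sets totally ordered by inclusion. Each component of a $C$-quasiconvex function yields a chain of convex sublevel sets. We shall use these chains to bound the number of times that $W_\varepsilon$ can move by a given distance as $\varepsilon$ grows. We begin with one chain.

**Lemma 3.1** *Let $0<\theta,\sigma\le\frac12$. Consider finitely many pairs $(A,p)$, where the sets $A$ form a chain of convex bodies in the unit ball of a $j$-dimensional normed space, and $A$ contains the ball of radius $\sigma$ about $p$. Then there is a subset $Q$ of the unit ball with*
$$\#Q\lesssim\theta^{-j}\sigma^{-(j+1)/2}\log(1/\sigma)$$
*such that each pair admits $q\in Q$ with $\|q-p\|_{A,p}\le\theta$.*

*Proof* By John's theorem we may assume that the space is Euclidean. The volumes of the sets $M(A,p)$ lie in $\lesssim\log(1/\sigma)$ dyadic intervals, so we consider only the pairs whose volume lies in one interval $[V,2V)$.

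Go through these pairs in increasing order of $A$. Keep $(A,p)$ unless a point $q$ already kept satisfies $\|q-p\|_{A,p}\le\theta$. Let $(A_i,p_i)$, $1\le i\le N$, be the pairs kept, with bodies $M_i$ and norms $\|\cdot\|_i$. Then $\|p_i-p_{i'}\|_{i'}>\theta$ for $i<i'$. It suffices to prove
$$NV\lesssim\theta^{-j},\qquad N/V\lesssim\theta^{-j}\sigma^{-j-1},\tag{2}$$
and to multiply these inequalities.

Suppose that $z\in p_i+\frac12M_i$ for all $i\in I$. By Proposition 2.1(iii), the norms $\|\cdot\|_i$, $i\in I$, are comparable. In any one of them, the points $p_i$ are $\theta/\kappa_j$-separated and lie within distance $\kappa_j$ of $z$. Hence $\#I\lesssim\theta^{-j}$. Since the sets $p_i+\frac12M_i$ lie in the unit ball, the first inequality in (2) follows.

For the second, let $D_i\subseteq\mathbb R^{j+1}$ be the set of affine functions $\xi$ with $\xi\ge0$ on $A_i$ and $\xi(p_i)\le1$. If $K_i$ is the polar of $A_i-p_i$, these are the functions
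$$\xi(x)=h-\langle a,x-p_i\rangle,\qquad 0\le h\le1,\quad a\in hK_i .$$
Thus $\operatorname{vol}D_i=\operatorname{vol}K_i/(j+1)$, and all the $D_i$ lie in a ball of radius $\lesssim1/\sigma$. The polar of $M_i$ is $\operatorname{conv}(K_i\cup-K_i)\subseteq K_i-K_i$. John's theorem and the Rogers-Shephard inequality $\operatorname{vol}(K_i-K_i)\le4^j\operatorname{vol}K_i$ therefore give $\operatorname{vol}D_i\gtrsim1/V$.

Let $\xi_i$ be the centroid of $D_i$ and put $D_i'=\frac12(\xi_i+D_i)\subseteq D_i$. We claim that
$$\{z\in A_i:\xi(z)\le2\}\subseteq p_i+4(j+2)M_i\qquad\text{for }\xi\in D_i'.\tag{3}$$
Indeed, such a point $z$ satisfies $\xi_i(z)\le4$. A nonnegative linear function on a convex body in $\mathbb R^{j+1}$ is at most $j+2$ times its value at the centroid. Applied to evaluation at $z$, this gives $0\le1-\langle a,z-p_i\rangle\le4(j+2)$ for all $a\in K_i$. Since $\|w\|_i=\max_{a\in K_i}|\langle a,w\rangle|$, (3) follows.

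Now suppose that $\xi\in D_i'$ for all $i\in I$, and let $n=\max I$. For $i\in I$, the function $\xi$ is nonnegative on $p_i+M_i\subseteq A_i\subseteq A_n$, so by symmetry it is at most $2$ there. By (3), $p_i+M_i\subseteq p_n+4(j+2)M_n$. By Proposition 2.1(ii), the norms $\|\cdot\|_i$ and $\|\cdot\|_n$ are comparable, and as before $\#I\lesssim\theta^{-j}$. Adding the volumes of the $D_i'$ gives the second inequality in (2). □

Let now $\mathcal A_1,\dots,\mathcal A_l$ be chains of compact convex subsets of $\frac12B\subseteq\mathbb R^m$. A *configuration* is a tuple $\omega=(p,A_1,\dots,A_l)$ with $p\in A_k\in\mathcal A_k$ for every $k$. For a scale $\tau\in(0,1]$ put
$$\|w\|^\omega_{k,\tau}=\|w\|_{A_k+\tau B,\,p},\qquad [w]^\omega_{k,\tau}=\max_{i\le k}\|w\|^\omega_{i,\tau},\qquad [w]^\omega_\tau=[w]^\omega_{l,\tau},$$
with $[w]^\omega_{0,\tau}=0$. We omit $\omega$ when it is clear. Convexity gives
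$$\|w\|_{k,\tau}\le\|w\|_{k,\tau/R}\le R\|w\|_{k,\tau}\qquad(R\ge1).\tag{4}$$
Let $\kappa=\kappa_m$. A finite set of configurations is a *$\tau$-cluster* if any two members $\omega,\omega'$, with points $p,p'$, satisfy
$$[p'-p]^\omega_\tau\le1,\qquad \|\cdot\|^\omega_{k,\tau}\le\kappa\|\cdot\|^{\omega'}_{k,\tau}\quad(1\le k\le l).\tag{5}$$

**Lemma 3.2** *Let $\Omega$ be a $\tau$-cluster and $R\ge2$. Let $Q$ be a finite set such that each $\omega\in\Omega$ admits $q\in Q$ with $[q-p]_{\tau/R}\le1/(2\kappa)$. Then $\Omega$ is a union of $\lesssim\#Q\,(\log R)^l$ clusters at scale $\tau/R$. There is always such a set with $\#Q\lesssim R^m$.*

*Proof* For fixed $k$, the unit balls of the norms $\|\cdot\|^\omega_{k,\tau/R}$ have volumes within a factor $(\kappa R)^m$ of one another. Sort the configurations by $q$ and by the dyadic intervals containing these $l$ volumes. Within a class, Proposition 2.1(iii) with $z=q$ gives the second condition in (5) at scale $\tau/R$. The triangle inequality through $q$ then gives the first.

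For the last assertion, fix $\omega_0\in\Omega$ and take a $1/(2\kappa^2R)$-net of the unit ball of $[\cdot]_\tau^{\omega_0}$ about its point. □

At most scales the factor $R^m$ can be replaced by about $R^{(m+l)/2}$. The idea is to assign to each chain a subspace, of dimension $j$ say, on which Lemma 3.1 costs $R^{(j+1)/2}$. For $1\le k\le l$ and $1\le i\le m$ define
$$s_{k,i}(\tau)=\min_{\dim N=i}\ \max_{w\in N\setminus\{0\}}\frac{[w]_{k,\tau}}{[w]_\tau},$$
where $N$ runs over linear subspaces. These numbers are nondecreasing in $k$ and in $i$, and $s_{l,i}=1$. By (4), they change by a factor at most $R$ when $\tau$ is replaced by $\tau/R$.

Fix $0<\gamma\le1/(4l)$. We call $\tau$ *$R$-regular* for $\omega$ if no $s_{k,i}(\tau)$ lies in $(R^{-3},R^{-\gamma})$.

**Lemma 3.3** *Let $R$ be sufficiently large in terms of $m,l,\gamma$. Let $\Omega$ be a $\tau$-cluster such that $\tau$ and $\tau'=\tau/R$ are $R$-regular for all its members. Then $\Omega$ is a union of $\lesssim R^{(m+l)/2+2lm\gamma}(\log R)^{2l}$ clusters at scale $\tau'$.*

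*Proof* We first choose the subspaces. After splitting $\Omega$ into at most $(m+1)^l$ parts, we may assume that $n_k=\#\{i:s_{k,i}(\tau)\le R^{-3}\}$ does not depend on $\omega$. With $n_0=m$, we have $n_0\ge n_1\ge\dots\ge n_l=0$.

Fix $\omega_0\in\Omega$ and write $|w|=[w]^{\omega_0}_\tau$. Orthogonality will refer to the John ellipsoid of this norm. Let $N_k$ be a subspace attaining $s_{k,n_k}(\tau)$ for $\omega_0$, with $N_0=\mathbb R^m$ and $N_k=\{0\}$ if $n_k=0$. By (4) and (5), every $\omega\in\Omega$ satisfies
$$|w|\lesssim[w]_{\tau'}\lesssim R|w|\quad(w\in\mathbb R^m),\qquad [w]_{k,\tau'}\lesssim R^{-2}|w|\quad(w\in N_k).\tag{6}$$
If $n_k<m$, then $s_{k,n_k+1}(\tau)\ge R^{-\gamma}$. Hence $s_{k,n_k+1}(\tau')>R^{-3}$, and regularity of $\tau'$ gives $s_{k,n_k+1}(\tau')\ge R^{-\gamma}$.

We need an elementary observation. Let $\mu_0$ be a seminorm and $\mu$ a norm, with $\mu_0\le a\mu$ on a subspace $N$. Suppose that every subspace of dimension $\dim N+1$ contains some $v\ne0$ with $\mu_0(v)\ge b\mu(v)$, where $b\ge2a>0$. Then every $w$ admits $v\in w+N$ with
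$$\mu(v)\le\frac2b\,\bigl(\mu_0(w)+a\mu(w)\bigr).\tag{7}$$
For $w\in N$ take $v=0$. Otherwise take $v$ as above in $N+\mathbb Rw$. It is not in $N$, so it can be scaled to lie in $w+N$. Then $b\mu(v)\le\mu_0(w)+a\mu(v)+a\mu(w)$, which gives (7).

Apply (7) to $[\cdot]_{k,\tau'}$ and $[\cdot]_{\tau'}$, with $a\lesssim R^{-2}$ and $b=R^{-\gamma}$. By (6), for every $\omega$ and $w$ there is $v\in w+N_k$ with
$$[v]_{\tau'}\lesssim R^\gamma\bigl([w]_{k,\tau'}+R^{-1}|w|\bigr).\tag{8}$$

Next apply (7) to $\omega_0$ at scale $\tau$. It shows that the orthogonal projection $\Pi$ onto $N_k$ satisfies $|w-\Pi w|\lesssim R^{\gamma-3}|w|$ for $w\in N_{k+1}$. So $N_k'=\Pi N_{k+1}$ has dimension $n_{k+1}$, and by (6) every $\omega$ satisfies
$$\|w\|_{k+1,\tau'}\lesssim R^{\gamma-2}|w|\qquad(w\in N_k').\tag{9}$$
Let $L_k$ be the orthogonal complement of $N_k'$ in $N_k$, and let $j_k=\dim L_k$. Then $j_0+\dots+j_{l-1}=m$.

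We now approximate the points $p$, using one chain at a time. Put $\theta_k=R^{-2\gamma(l+1-k)}$, so that $\theta_k\ge R^{-1}$. For $0\le k\le l$ we construct a finite set $Q_k$ such that every $\omega\in\Omega$ admits $q\in Q_k$ with
$$|q-p|\lesssim1,\qquad[q-p]_{k,\tau'}\le\theta_k.\tag{10}$$
The set $Q_0$ consists of the point of $\omega_0$. Given $Q_k$, fix $q\in Q_k$ and consider the configurations satisfying (10) with this $q$.

By (8) with $w=p-q$, there is $v$ such that $p-v\in q+N_k$ and $[v]_{\tau'}\lesssim R^\gamma\theta_k=R^{-\gamma}\theta_{k+1}$. Write $p-v=\tilde p+w'$ with $\tilde p\in q+L_k$ and $w'\in N_k'$. Then $|\tilde p-q|\lesssim1$ and $|w'|\lesssim1$. By (9), for large $R$,
$$\|\tilde p-p\|_{k+1,\tau'}\le\tfrac14\theta_{k+1}.$$
Put $\hat A=A_{k+1}+\tau'B$. By Proposition 2.1(i) and (6), $\hat A$ contains a $|\cdot|$-ball of radius $\gtrsim1/R$ about $\tilde p$, and $\|\cdot\|_{k+1,\tau'}\le\frac32\|\cdot\|_{\hat A,\tilde p}$.

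Let $S$ be a ball of $q+L_k$, centered at $q$ and of radius $\lesssim1$, that contains the unit balls of $q+L_k$ about all the points $\tilde p$. The sets $\hat A\cap S$ form a chain of convex bodies in $q+L_k$. Lemma 3.1 provides
$$\lesssim R^{(j_k+1)/2+2l\gamma j_k}\log R$$
points of $S$ such that each of our configurations admits one, $q'$, with $\|q'-\tilde p\|_{\hat A\cap S,\tilde p}\le\frac12\theta_{k+1}$. (If $j_k=0$, take $q'=q=\tilde p$.) Since $M(\hat A\cap S,\tilde p)\subseteq M(\hat A,\tilde p)$, we obtain
$$\|q'-p\|_{k+1,\tau'}\le\tfrac34\theta_{k+1}+\tfrac14\theta_{k+1}=\theta_{k+1}.$$
Moreover $q'-q\in N_k$ and $|q'-q|\lesssim1$, so (6) gives $[q'-p]_{k,\tau'}\le\theta_k+O(R^{-2})\le\theta_{k+1}$. The points $q'$ obtained from all $q\in Q_k$ thus form a suitable set $Q_{k+1}$.

In the end $\#Q_l\lesssim R^{(m+l)/2+2lm\gamma}(\log R)^l$ and $\theta_l=R^{-2\gamma}\le1/(2\kappa)$. Lemma 3.2 completes the proof. □

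**Theorem 3.1** *For every $\eta>0$ there is $c=c(m,l,\eta)$ with the following property. Let $0<\rho\le1$, and let $\Omega$ be a finite set of configurations such that any two distinct members satisfy $d(p',A_k)>\rho$ or $d(p,A_k')>\rho$ for some $k$. Then*
$$\#\Omega\le c\,\rho^{-(m+l)/2-\eta}.$$

*Proof* We may assume that $\rho=2^{-n}$ with $n$ large. At scale $1$ all the unit balls lie between $B$ and $\frac32B$, so $\Omega$ is a $1$-cluster. A $\rho$-cluster in $\Omega$ has at most one member, because $[p'-p]^\omega_\rho\le1$ implies $p'\in A_k+\rho B$ for all $k$. It therefore suffices to cover $\Omega$ by few $\rho$-clusters.

Let $T=\lceil1/\gamma\rceil$. Choose large integers $r_1,\dots,r_T$, depending only on $m,l,\gamma$, such that the numbers $R_t=2^{r_t}$ satisfy $R_{t+1}^\gamma\ge R_t^3$. The intervals $(R_t^{-3},R_t^{-\gamma})$ are disjoint. So, for a given $\omega$, each scale fails to be $R_t$-regular for at most $lm$ values of $t$.

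By averaging, there is $t$ such that $2^{-i}$ fails to be $R_t$-regular for at most $lm\gamma(n+1)$ indices $i\in\{0,\dots,n\}$. Some residue class $i_0\in\{0,\dots,r_t-1\}$ modulo $r_t$ contains at most $lm\gamma(n+1)/r_t$ of these indices. At the cost of a constant factor, we may assume that $t$ and $i_0$ are the same for all $\omega$. Write $r=r_t$ and $R=R_t$.

Consider the scales $\tau_i=2^{-i_0-ir}$ for $0\le i\le h=\lfloor(n-i_0)/r\rfloor$. Call the step from $\tau_i$ to $\tau_{i+1}$ bad for $\omega$ if one of its ends is not $R$-regular. There are at most $2lm\gamma(n+1)/r$ bad steps. Split $\Omega$ into at most $2^h$ parts according to the set of bad steps, and refine each part step by step.

Put $b=(m+l)/2+(2lm+1)\gamma$. Since $R$ is large, Lemma 3.3 shows that a step which is not bad multiplies the number of clusters by at most $\frac12R^b$. By Lemma 3.2, a bad step multiplies it by at most $\frac12R^{b+m}$, and the passages from $1$ to $\tau_0$ and from $\tau_h$ to $\rho$ cost a constant factor. Hence
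$$\#\Omega\le c\,R^{hb}\,2^{2lm^2\gamma(n+1)}\le c'\rho^{-b-2lm^2\gamma},$$
with constants depending only on $m,l,\gamma$. It remains to take $\gamma$ small. □

**Theorem 3.2** *Let $f$ be continuous and $C$-quasiconvex, and let $\varepsilon_0,\eta>0$. There is $c>0$ such that, if $0<\rho\le1$,*
$$\varepsilon_0\le s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N,$$
*and $\mathrm{ex}(W_{t_i},W_{s_i})>\rho$ for all $i$, then $N\le c\rho^{-\beta-\eta}$.*

*Proof* After rescaling the variables we may assume $X\subseteq\frac14B$. Choose $x^i\in W_{t_i}$ with $d(x^i,W_{s_i})>\rho$. For $i<j$ we have $\mathrm{Lev}(f,f(x^i),X)\subseteq W_{t_i}\subseteq W_{s_j}$, and therefore
$$d\bigl(x^j,\mathrm{Lev}(f,f(x^i),X)\bigr)>\rho.\tag{11}$$
In particular the points $x^i$ are $\rho$-separated, so $N\lesssim\rho^{-m}$. This settles the case $l\ge m$.

For $l<m$, put $A_k^i=\{x\in\frac12B:f_k(x)\le f_k(x^i)\}$. Choose $r\in(0,\frac14]$ so that each $f_k$ varies by at most $\varepsilon_0$ between points of $\frac12B$ at distance at most $r$. Since $x^i\notin W_{\varepsilon_0}$, some $z\in X$ satisfies $f(z)<f(x^i)-\varepsilon_0e$. Then $z+rB\subseteq A^i_k$ for all $k$.

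Suppose that $i<j$ and $d(x^j,A_k^i)\le r\rho$ for all $k$. Write $x^j=a_k+\rho w_k$ with $a_k\in A_k^i$ and $\|w_k\|\le r$. The point
$$\frac{x^j+\rho z}{1+\rho}=\frac{a_k+\rho(z+w_k)}{1+\rho}$$
belongs to $X$ and to every $A_k^i$, and it is within distance $\rho$ of $x^j$. This contradicts (11). Hence Theorem 3.1, with $r\rho$ in place of $\rho$, applies to the configurations $(x^i,A_1^i,\dots,A_l^i)$. □

## 4 Hölder Stability of Quasiconvex Vector Minimization Problems

As in property (P) of Ref. [5], we perturb the objective function, the feasible region and the tolerance together.

**Definition 4.1** Let $0<\alpha\le1$. Problem $\mathrm{VP}(f,X)$ is *$\alpha$-stable at $\varepsilon>0$* if there is $c>0$ such that, for all small $\delta>0$,
$$H\bigl(W_{\varepsilon'}(g,Y),W_\varepsilon(f,X)\bigr)\le c\,\delta^\alpha$$
whenever $Y$ is nonempty, compact and convex, $g$ is continuous and $C$-quasiconvex, and
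$$|\varepsilon'-\varepsilon|\le\delta,\qquad H(Y,X)\le\delta,\qquad\sup_Y\|g-f\|\le\delta .$$
We denote by $E_\alpha$ the set of tolerances $\varepsilon>0$ at which the problem is not $\alpha$-stable.

**Theorem 4.1** *Let $C=\mathbb R^l_+$, let $f:\mathbb R^m\to\mathbb R^l$ be locally Lipschitz and $C$-quasiconvex, and let $X$ be nonempty, compact and convex. Then $\dim_HE_\alpha\le\alpha\beta$ for every $\alpha\in(0,1]$. In particular, at almost every $\varepsilon>0$ the problem is $\alpha$-stable for all $\alpha<1/\beta$.*

*Proof* Let $\Lambda$ be a Lipschitz constant of $f$ on $X+B$, and let $g,Y,\varepsilon'$ be as in Definition 4.1 with $\delta$ small. If $x\in X$, $x'\in Y$ and $\|x-x'\|\le\delta$, then $\|g(x')-f(x)\|\le(\Lambda+1)\delta$. Every point of either set has such a partner in the other, so
$$|G_{g,Y}(x')-G_{f,X}(x)|\le2(\Lambda+1)\delta.$$
With $c_1=2\Lambda+3$, (1) gives $W_{\varepsilon'}(g,Y)\subseteq W_{\varepsilon+c_1\delta}+\delta B$ and $W_{\varepsilon-c_1\delta}\subseteq W_{\varepsilon'}(g,Y)+\delta B$. Consequently
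$$H\bigl(W_{\varepsilon'}(g,Y),W_\varepsilon\bigr)\le\delta+\mathrm{ex}(W_{\varepsilon+c_1\delta},W_{\varepsilon-c_1\delta}).\tag{12}$$

Fix $\varepsilon_0,\eta>0$. For $2^{-n}\le\varepsilon_0$ put
$$F_n=\{\varepsilon\ge2\varepsilon_0:\mathrm{ex}(W_{\varepsilon+2^{-n}},W_{\varepsilon-2^{-n}})>2^{-n\alpha}\}.$$
By (12), each point of $E_\alpha\cap[2\varepsilon_0,\infty)$ lies in infinitely many $F_n$. By Theorem 3.2, a $2^{1-n}$-separated subset of $F_n$ has at most $c2^{n\alpha(\beta+\eta)}$ points. So that many intervals of length $2^{2-n}$ cover $F_n$, and $\dim_H\limsup_nF_n\le\alpha(\beta+\eta)$. Now let $\eta$ and $\varepsilon_0$ tend to $0$. □

*Remark 4.1* The bound $N\lesssim\rho^{-m}$ in the proof of Theorem 3.2 does not use quasiconvexity. Hence $\dim_HE_\alpha\le\alpha m$ for every locally Lipschitz $f$.

*Remark 4.2* If the components of $f$ are convex, then $E_1=\emptyset$, as in the scalar case (Ref. [2]). Indeed, by separation, each $x\in W_t$ is a $t$-minimizer of some convex combination of the $f_k$. For $0<s<t$, moving $x$ a fraction $1-s/t$ of the way to a minimizer of that combination gives a point of $W_s$. Thus $\mathrm{ex}(W_t,W_s)\le(1-s/t)\operatorname{diam}X$, and (12) applies.

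We now show that the number $\beta$ in Theorem 4.1 cannot be lowered. The next lemma will make a family of convex sets advance abruptly at prescribed levels.

**Lemma 4.1** *For every integer $n\ge0$ there is $c_0>0$ with the following property. Let $S=[s,s+a]$ with $0<a\le1$. For each $\nu\ge1$, let $h_\nu>0$ and let $T_\nu$ be a set of $2^{(n+2)\nu}$ points $t$ with $[t,t+h_\nu]\subseteq S$. Then there is a continuous $\sigma:\mathbb R^n\times\mathbb R\to\mathbb R$ such that*:

(i) *$|\sigma|\le a/3$, and $\sigma(u,t)=0$ for $t\notin\operatorname{int}S$;*

(ii) *$\sigma(\cdot,t)$ is $1$-Lipschitz and $\frac12\|\cdot\|^2-\sigma(\cdot,t)$ is convex;*

(iii) *$\sigma(u,t)+t/3$ is nondecreasing in $t$;*

(iv) *for each $t\in T_\nu$ there is $u$ with $\|u\|^2\le a$ such that the function in* (iii) *increases by at least $\rho_\nu=c_0a4^{-\nu}\nu^{-2}$ on $[t,t+h_\nu]$.*

*Proof* Fix $\nu$, and put $J=2^{n\nu}$ and $b=\sqrt{a/(n+1)}$. Take a smooth function $\chi\ge0$, supported in $[-1,1]$, whose integer translates add up to $1$. Products of rescaled translates of $\chi$ form a partition of unity on $\mathbb R^n$, indexed by the grid $b2^{-\nu}\mathbb Z^n$. Adding those whose indices agree modulo $b\mathbb Z^n$, we obtain a partition of unity $\chi_1,\dots,\chi_J$. (For $n=0$, let $\chi_1=1$.)

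Each $\chi_i$ equals $1$ at some $u\in[0,b]^n$, and then $\|u\|^2\le a$. Any combination of the $\chi_i$ with coefficients in $[0,1]$ has gradient of norm $\lesssim2^\nu/b$ and Hessian of norm $\lesssim4^\nu/b^2$.

Set $\chi_{i+J}=\chi_i$, list $T_\nu$ as $t_1<\dots<t_{4^\nu J}$, and let $\lambda(t)=\min\{1,\max\{0,t\}\}$. Define
$$\sigma_\nu(u,t)=\rho_\nu\Bigl[\sum_{i=1}^{4^\nu J}\lambda\Bigl(\frac{t-t_i}{h_\nu}\Bigr)\chi_i(u)-4^\nu\lambda\Bigl(\frac{t-s}a\Bigr)\Bigr].$$
This function vanishes for $t\notin\operatorname{int}S$ and satisfies $|\sigma_\nu|\le c_0a\nu^{-2}$. The function $\sigma_\nu(u,t)+c_0\nu^{-2}t$ is nondecreasing in $t$. If $\chi_i(u)=1$, it increases by at least $\rho_\nu$ on $[t_i,t_i+h_\nu]$.

For fixed $t$, the numbers $\lambda((t-t_i)/h_\nu)$ are nonincreasing in $i$. So the total coefficients $w_1,\dots,w_J$ of $\chi_1,\dots,\chi_J$ satisfy $w_1\ge\dots\ge w_J\ge w_1-1$. Up to a term independent of $u$, the bracket is therefore a combination with coefficients in $[0,1]$. It follows that the gradient and the Hessian of $\sigma_\nu(\cdot,t)$ have norm $\lesssim c_0\nu^{-2}$. For small $c_0$, the sum $\sigma=\sum_\nu\sigma_\nu$ has all four properties. □

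**Theorem 4.2** *Let $m,l\ge2$ and $C=\mathbb R^l_+$. There are a locally Lipschitz, strictly $C$-quasiconvex function $f:\mathbb R^m\to\mathbb R^l$, a polytope $X$, and polytopes $X_\delta\subseteq X$ with $H(X_\delta,X)=O(\delta)$ as $\delta\to0^+$, having the following properties.*

(i) *For every $\varepsilon\in(0,1]$ there is $c>0$ such that, for all small $\delta>0$, each of the sets*
$$W_{\varepsilon+\delta}(f,X),\qquad W_\varepsilon\Bigl(\frac{\varepsilon}{\varepsilon+\delta}f,X\Bigr),\qquad W_\varepsilon(f,X_\delta)$$
*contains a point at distance at least $c\,\delta^{1/\beta}/\log^2(1/\delta)$ from $W_\varepsilon(f,X)$. Hence $E_\alpha\supseteq(0,1]$ for $1/\beta<\alpha\le1$.*

(ii) *$\dim_HE_\alpha=\alpha\beta$ for every $\alpha\in(0,1/\beta]$.*

*Proof* Repeating a criterion does not change the sets $W_\varepsilon$, so we may assume $2\le l\le m$. Multiplying $f$ by a constant rescales the tolerances, so it suffices to prove (i) on some interval $(0,2a_0]$. Put $n=m-l$ and write $x=(v,u)\in\mathbb R^l\times\mathbb R^n$. A bar denotes the mean of the coordinates of a vector in $\mathbb R^l$.

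*1. Choice of the levels.* Let $\mu_1=2l+10l(l-1)$ and $\mu_k=-10l$ for $k\ge2$, so that $\sum_k\mu_k=2l$. Choose $a_0>0$ with $(|\mu_k|+3)a_0\le\frac12$ for all $k$. For $j\ge0$ put
$$a_j=a_0\Bigl(\frac{2l}{2l+1}\Bigr)^j,\qquad S_{k,j}=[\mu_ka_j,(\mu_k+1)a_j].$$
The intervals $I_j=[2a_j,(2+1/l)a_j)$ cover $(0,2a_0]$.

For fixed $k$, the intervals $S_{k,j}$ are disjoint, and the gap immediately to the left of $S_{k,j}$ has length at least $3a_j$. Indeed, its length is $10l(l-1)a_j/(2l+1)$ for $k=1$, and at least $(8l-1)a_j/(2l)$ for $k\ge2$. Call $y\in[-\frac12,\frac12]^l$ *free* if $y_k\notin\operatorname{int}S_{k,j}$ for all $k,j$. Then
$$y-te\ \text{ is free whenever }\ y\in\textstyle\prod_kS_{k,j}\ \text{ and }\ 2a_j\le t\le3a_j.\tag{13}$$

Let $P_\nu=2^{(m+l)\nu}=4^{\beta\nu}$. Divide the $(m+l)\nu$ binary digits of the integers in $[0,P_\nu)$ into one block of length $(n+2)\nu$ and $l-1$ blocks of length $2\nu$. Let $D_{k,\nu}$ consist of the integers whose digits vanish outside the $k$-th block. Then
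$$D_{1,\nu}+\dots+D_{l,\nu}=\{0,1,\dots,P_\nu-1\}.\tag{14}$$
Apply Lemma 4.1 on $S_{k,j}$, in dimension $n$ if $k=1$ and in dimension $0$ if $k\ge2$, with
$$T_{k,j,\nu}=a_j(\mu_k+D_{k,\nu}/P_\nu),\qquad h_{j,\nu}=a_jP_\nu^{-\nu}.$$
Let $\sigma_k(u,t)$ be the sum over $j$ of the resulting functions. The series converges uniformly and its terms have disjoint supports. Hence $\sigma_k$ is continuous and retains properties (ii)–(iv) of the lemma.

*2. The objective function.* Let $\varphi(t)=-\log(1-t)$ on $[-\frac12,\frac12]$, extended affinely to a $C^1$ function on $\mathbb R$. Then $\varphi'\ge\frac23$. Put
$$\psi_k(u,t)=\varphi(t)-\|u\|^2+\sigma_k(u,t),\qquad \Phi_k(v)=\log\Bigl(\frac1l\sum_i\exp v_i\Bigr)-v_k+\bar v .$$
The function $\psi_k(u,t)-t/3$ is nondecreasing in $t$. So the equation $\psi_k(u,t)=\Phi_k(v)$ has a unique solution $t=f_k(v,u)$, which is locally Lipschitz by Lemma 4.1(ii).

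We check that $f_k$ is strictly quasiconvex. For fixed $t$, the convex function $\Phi_k(v)-\psi_k(u,t)$ has the same sign as $f_k-t$. Suppose it is nonpositive at the ends of a segment and zero at an interior point. Then it vanishes on the segment, and both convex summands are affine there. Since $-\psi_k(\cdot,t)$ is strictly convex, $u$ is constant on the segment. The function $\Phi_k$ is affine only on segments parallel to $e$, and $\Phi_k(v+se)=\Phi_k(v)+s$. Hence the segment is a single point, as required.

*3. The feasible regions.* We have
$$\frac1l\sum_k\exp(-\Phi_k(v))=\exp(-\bar v).\tag{15}$$
Given $q\in[-3,3]^l$, the equation $\Phi(v)=q$ has the solution
$$v_k=\bar q-q_k-\log\Bigl(\frac1l\sum_i\exp(-q_i)\Bigr),$$
which lies in $[-9,9]^l$. For $0\le\delta\le\frac12$ define
$$X_\delta=\{(v,u)\in[-9,9]^m:\bar v\ge\varphi(\delta)\},\qquad X=X_0 .$$
Moving a point of $X$ a fraction $\varphi(\delta)/9$ of the way to $(9e,0)$ shows that $H(X_\delta,X)=O(\delta)$.

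For free $y$ we claim that
$$\text{some }x\in X_\delta\text{ satisfies }f(x)<y\iff\bar y>\delta.\tag{16}$$
Indeed, $f(v,u)<y$ means $\Phi_k(v)<\varphi(y_k)-\|u\|^2$ for all $k$. For $(v,u)\in X_\delta$, (15) then gives $1-\delta\ge\exp(-\bar v)>1-\bar y$. Conversely, if $\bar y>\delta$, take $u=0$ and choose $v$ with each $\Phi_k(v)$ slightly below $\varphi(y_k)$. By (15), this point lies in $X_\delta$.

*4. Rapid growth of $W_\varepsilon$.* Fix $j$ and $\nu$, and write $a=a_j$ and $h=h_{j,\nu}$. Let
$$\varepsilon^*=a\Bigl(2+\frac{i}{lP_\nu}\Bigr),\qquad i\in\{0,\dots,P_\nu-1\}.\tag{17}$$
By (14), there is $y$ with $y_k\in T_{k,j,\nu}$ for all $k$ and $\bar y=\varepsilon^*$. Let $u^*$ be the point that Lemma 4.1(iv) associates with $y_1$. Choose $v^*\in[-9,9]^l$ with $\Phi_k(v^*)=\psi_k(u^*,y_k+h)$ for all $k$, and put $x^*=(v^*,u^*)$. Then $f(x^*)=y+he$.

Since $\Phi_k(v^*)\ge\varphi(y_k)-4a/3$ and $\bar y\ge2a$, (15) gives $\bar v^*\ge2a/3$. Thus $x^*\in X_\delta$ whenever $\varphi(\delta)\le2a/3$.

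Let $2a\le\varepsilon<\varepsilon^*$. By (13) and (16),
$$x^*\in W_{\varepsilon^*+h}(f,X),\qquad x^*\in W_\varepsilon(f,X_\delta)\ \text{ if }\ \varepsilon^*+h-\varepsilon\le\delta\ \text{ and }\ \varphi(\delta)\le2a/3.\tag{18}$$
They also show that some $z\in X$ satisfies $f(z)<y-\varepsilon e$. So no point $x$ with $f(x)\ge y$ belongs to $W_\varepsilon(f,X)$.

By Lemma 4.1(iv), each function $(v,u)\mapsto\Phi_k(v)-\psi_k(u,y_k)$ has value $\gtrsim a4^{-\nu}\nu^{-2}$ at $x^*$. Its Lipschitz constant on $[-9,9]^m$ is $\lesssim1$. Where all these functions are nonnegative we have $f\ge y$. Therefore
$$d\bigl(x^*,W_\varepsilon(f,X)\bigr)\gtrsim a\,P_\nu^{-1/\beta}\nu^{-2}.\tag{19}$$

*5. Proof of* (i). Let $\varepsilon\in I_j$, let $\delta$ be small, and let $\nu$ be the least integer with $2a/P_\nu\le\delta$. Some number (17) satisfies $0<\varepsilon^*-\varepsilon\le a/P_\nu$, and then $\varepsilon^*+h\le\varepsilon+\delta$. By (18), $x^*$ belongs to the first and the third set in (i). The second set equals the first. Since $P_\nu$ is comparable to $a/\delta$, (19) gives the stated distance.

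*6. Proof of* (ii). Let $\zeta>1/(\alpha\beta)$. Let $Z$ be the set of $z\in(0,1)$ such that, for infinitely many $\nu$, some integer $i$ satisfies $0<i/P_\nu-z\le P_\nu^{-\zeta}$.

We first note that $\dim_HZ\ge1/\zeta$. The numbers in $[0,1]$ whose binary digits vanish outside a given set of positions form a set of dimension equal to the lower density of those positions (Ref. [13], Sects. 1.3–1.4). Along a rapidly increasing sequence of $\nu$, require the digits of $1-z$ to vanish at the positions from $(m+l)\nu+1$ to $\lceil\zeta(m+l)\nu\rceil$. The remaining positions have lower density $1/\zeta$, and every such $z$ that is not a dyadic rational lies in $Z$.

Let $z\in Z$, $a=a_0$ and $\varepsilon=a(2+z/l)$. For infinitely many $\nu$, (18) and (19) give
$$\mathrm{ex}(W_{\varepsilon+\delta},W_\varepsilon)\gtrsim aP_\nu^{-1/\beta}\nu^{-2},\qquad\delta=2aP_\nu^{-\zeta}.$$
Since $\alpha\zeta>1/\beta$, this excess is not $O(\delta^\alpha)$, and so $\varepsilon\in E_\alpha$. Hence $\dim_HE_\alpha\ge1/\zeta$. Let $\zeta$ decrease to $1/(\alpha\beta)$ and use Theorem 4.1. □

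*Remark 4.3* This problem and its perturbations have compact convex feasible regions and continuous, strictly $C$-quasiconvex objectives. So they satisfy the hypotheses of Theorems 3.1 and 4.1 of Ref. [5], including the strict quasiconvexity needed there for the convergence of efficient sets. Those hypotheses therefore cannot yield an exponent above $1/\beta$, even for Lipschitz data and with a free choice of the tolerance in $(0,1]$.

Two questions remain open. We do not know whether the endpoint exponent $1/\beta$ itself holds at almost every tolerance when $2\le l<m$. Nor have we determined the critical exponent for ordering cones that are not linearly isomorphic to $\mathbb R^l_+$.
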